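\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\err}{\mathcal E}
\newcommand{\nn}{\mathfrak n}

\begin{document}
\title{The exact error of population dynamics\\ for branching linear recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The population dynamics algorithm, or iterative bootstrap, approximates the endogenous solution of
$$R\stackrel{\mathcal D}{=}\sum_{i=1}^N C_iR_i+Q$$
by repeatedly resampling a pool of $m$ values. We find the exact order and the limit law of its error for nonnegative, square-integrable branching vectors. They are governed by the endpoints $\alpha\le\beta$ of the interval on which $E[\sum_iC_i^s]\le1$. The error is Gaussian of order $m^{-1/2}$ if $\beta>2\alpha$, and Gaussian of order $m^{-1/2}(\log m)^{1/4}$ if $\beta=2\alpha$. If $\alpha<\beta<2\alpha$, it has order $(m\sqrt{\log m})^{-(1-\alpha/\beta)}$ and a stable limit of index $\beta/\alpha$. If $\alpha=\beta$, it is asymptotic to a constant divided by $\log m$. In the last three regimes the limiting error is one-dimensional and tangent to the family of non-endogenous solutions. No choice of the number of iterations improves these rates. We then give a weighted version of the algorithm, with the same order of cost per iteration, whose error is $O(m^{-1/2})$ whenever $\alpha<\beta$ and polynomially small when $\alpha=\beta$.
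\end{abstract}

\section{Introduction}

The stochastic fixed-point equation
\begin{equation}\label{eq:sfpe}
R\stackrel{\mathcal D}{=}\sum_{i=1}^N C_iR_i+Q,
\end{equation}
in which the $R_i$ are i.i.d.\ copies of $R$ independent of $(Q,N,C_1,C_2,\dots)$, describes PageRank on large graphs and the cost of many recursive algorithms. The solution that matters in applications, called endogenous, is a sum over a weighted branching tree. Its law is rarely explicit, and the tree grows too fast to be simulated directly.

The usual remedy is population dynamics \cite{AB,MM}. One keeps a pool of $m$ numbers and renews it $k$ times, each time evaluating the right side of \eqref{eq:sfpe} on inputs drawn from the previous pool. Let $\rho_s=E[\sum_iC_i^s]$. Chen and Olvera-Cravioto \cite{CO} analyzed this algorithm for \eqref{eq:sfpe}. When $\rho_1\vee\rho_q<1$ for some $q\in(1,2)$, their bound on the Kantorovich--Rubinstein error is $O(m^{-(1-1/q)})$, uniformly in $k$. They also showed that averages over the pool are consistent. Olvera-Cravioto \cite{O19} extended the convergence to Wasserstein metrics of order $p\ge1$ and to other recursions, and Cortez and Fontbona \cite{CF} obtained Wasserstein bounds for the related Kac particle systems.

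These upper bounds leave the practical question open: is a pool of size $m$ as good as $m$ independent samples? We show that it can be far worse, even when the branching vector and the test function are bounded, and we determine by how much. Suppose that the branching vector is nonnegative, and let $\alpha\le\beta$ be the endpoints of $\{s>0:\rho_s\le1\}$, with $\alpha<1$. The exact order of the error is
\begin{equation}\label{eq:rates}
\epsilon_m=\begin{cases}
m^{-1/2}, & \beta>2\alpha \quad\text{(Gaussian limit)},\\
m^{-1/2}(\log m)^{1/4}, & \beta=2\alpha \quad\text{(Gaussian limit)},\\
(m\sqrt{\log m})^{-(1-\alpha/\beta)}, & \alpha<\beta<2\alpha \quad\text{(stable limit)},\\
1/\log m, & \beta=\alpha \quad\text{(deterministic limit)}.
\end{cases}
\end{equation}
We identify all four limits, including their constants. The first three are proved for a class of smooth test functions, and the fourth for the Laplace transform. Stopping early does not help.

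The mechanism is as follows. Besides $R$, equation \eqref{eq:sfpe} has a one-parameter family of solutions with tail index $\alpha$ \cite{AM}. A pool member of large value $x$ moves the pool along this family by an amount proportional to $x^\alpha/m$. The effect arrives after about $\log x$ iterations and is spread over about $\sqrt{\log x}$ of them. Since $R$ has tail index $\beta$, these displacements have infinite variance when $\beta\le2\alpha$. This also suggests the cure, which is to carry large values more often and with smaller weights. The resulting algorithm reaches accuracy $\epsilon$ at cost $O(\epsilon^{-2}\log(1/\epsilon))$ whenever $\alpha<\beta$. When $\alpha=\beta$, it reduces the cost from exponential to polynomial in $1/\epsilon$.

Several ideas come from earlier work. Writing a particle error as a sum of propagated sampling errors is standard \cite{DM}, and it makes the first line of \eqref{eq:rates} routine. We measure errors in a Fourier metric of the kind used in \cite{GTW}. Stable fluctuations of the martingales of a full branching tree were found in \cite{IKM}. The treatment of $\alpha=\beta$ uses the cutoff idea of Brunet and Derrida \cite{BD}, made rigorous for branching random walks with selection in \cite{BG}. The weighted algorithm uses one step of the spinal change of measure \cite{Ly}, which was applied to rare events on trees in \cite{BCOP}.

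Section \ref{sec:tree} gives the assumptions and computes the effect of one large value. Section \ref{sec:alg} describes the algorithm and linearizes its error. Sections \ref{sec:fluct} and \ref{sec:bdry} prove the four limit theorems. Section \ref{sec:weighted} treats the weighted algorithm, and Section \ref{sec:ex} gives examples.

\section{The endogenous solution and its two exponents}\label{sec:tree}

Consider the weighted branching process generated by i.i.d.\ copies of $(Q,N,C_1,C_2,\dots)$. Let $A_n$ be its $n$th generation and $\Pi_{\bf i}$ the product of the weights on the path from the root to ${\bf i}$. The endogenous solution is
$$R=\sum_{n\ge0}\sum_{{\bf i}\in A_n}Q_{\bf i}\Pi_{\bf i}.$$
We write $\mu$ for its law and $\varphi(t)=E[e^{-tR}]$ for $t\in\mathbb C_+=\{\operatorname{Re}t\ge0\}$. Throughout the paper we assume the following.
\begin{enumerate}
\item[(A1)] $Q\ge0$, $P(Q>0)>0$, $C_1,\dots,C_N>0$, $E[N]>1$, and $E[(N+Q+\sum_iC_i)^2]<\infty$.
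\item[(A2)] The measure $E[\sum_i\delta_{\log C_i}]$ is not carried by a set of the form $a+d\mathbb Z$.
\item[(A3)] $\rho_s\le1$ for some $s\in(0,1)$.
\end{enumerate}
The function $\rho$ is finite and strictly convex on $[0,2]$, so $\{s>0:\rho_s\le1\}$ is an interval with endpoints $\alpha\in(0,1)$ and $\beta\in[\alpha,\infty]$. We have $\rho_\alpha=1$, $\rho_s<1$ for $\alpha<s<\beta$, and $\rho_\beta=1$ if $\beta<2$. Put $\gamma=\beta/\alpha$. In the boundary case we add one condition.
\begin{enumerate}
\item[(A4)] If $\alpha=\beta$, then $Q>0$ a.s.\ and $\rho_{-\delta}<\infty$ for some $\delta>0$.
\end{enumerate}

For a probability measure $\pi$ on $[0,\infty)$, let $T\pi$ be the law of $Q+\sum_iC_iX_i$, where the $X_i$ are i.i.d.\ with law $\pi$ and independent of the branching vector. We use the same letter for the action on transforms,
$$T\psi(t)=E\Big[e^{-tQ}\prod_{i=1}^N\psi(tC_i)\Big].$$
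The map $T$ preserves stochastic order, and $T^k\delta_0$ increases to $\mu$. We write $\pi(h)=\int h\,d\pi$, so that $\pi(x^s)$ is the $s$th moment. The letter $c$ denotes constants that do not depend on the pool size or the number of iterations.

By subadditivity, $E[R^s]<\infty$ if $s\le1$ and $\rho_s<1$. The other known facts that we need are collected next. Let $W_n=\sum_{{\bf i}\in A_n}\Pi_{\bf i}^\alpha$.

\begin{proposition}\label{P.known}
\begin{enumerate}
\item[(a)] If $\alpha<\beta$, then $W_n$ converges in $L^1$ to a limit $W$ \cite{Bi}.
\item[(b)] If $\alpha<\beta<2$, then $P(R>x)\sim Hx^{-\beta}$, where
$$\beta\rho'_\beta H=E\Big[\Big(Q+\sum_iC_iR_i\Big)^\beta-\sum_i(C_iR_i)^\beta\Big]$$
\cite[Theorem 4.1]{JO12}. Moreover $H>0$, by \cite{JO15} and $R\ge\sup_{\bf i}Q_{\bf i}\Pi_{\bf i}$.
\item[(c)] Let $1<\gamma<2$. Replace $(C_i)$ by the points of a Poisson process with intensity $E[\sum_i\delta_{C_i}]$, and let $\widetilde W$ be the corresponding limit in (a). Then $E[\widetilde W]=1$ and $P(\widetilde W>x)\sim\widetilde Hx^{-\gamma}$ with $0<\widetilde H<\infty$ \cite[Theorem 2.2]{Liu}.
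\item[(d)] If $\alpha=\beta$, then $P(R>x)\sim Hx^{-\alpha}$ with $0<H<\infty$ \cite[Theorem 1.9]{BK}. Also $W_n\to0$ a.s., the derivative martingale $\sum_{{\bf i}\in A_n}\Pi_{\bf i}^\alpha\log(\Pi_{\bf i}^{-\alpha})$ converges a.s.\ to a limit $W'\ge0$, and $E[W';W'\le x]\sim\log x$ \cite[Section 1 and Theorem 2.1]{BIM}.
\end{enumerate}
\end{proposition}

Our test functions form the class $\mathcal H$ of real functions
$$h(x)=\int_{\mathbb C_+}e^{-tx}\,\omega(dt),\qquad \int(1+|t|^2)\,|\omega|(dt)<\infty,$$
where $\omega$ is a complex measure. It contains $e^{-tx}$, $\cos tx$ and $\sin tx$ for $t\ge0$, and all Schwartz functions. For $h\in\mathcal H$, the functions $h,h',h''$ are bounded on $[0,\infty)$.

Assume $\alpha<\beta$ for the rest of this section, and define
\begin{equation}\label{eq:kappa}
\kappa(h)=E\Big[W\int_0^\infty\big(h(R+y)-h(R)\big)\frac{dy}{y^{1+\alpha}}\Big].
\end{equation}
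If $\mathcal S$ is an independent subordinator with L\'evy measure $y^{-1-\alpha}dy$, then $R+\mathcal S(\theta W)$, $\theta>0$, are the non-endogenous solutions of \eqref{eq:sfpe} found in \cite{AM}. The functional $\kappa$ is the derivative of their laws at $\theta=0$.

The derivative of $T$ at $\mu$ acts on test functions by
$$\mathcal Kg(x)=E\Big[\sum_i\big(g(R_{-i}+C_ix)-g(R_{-i})\big)\Big],\qquad R_{-i}=Q+\sum_{l\ne i}C_lR_l.$$
For $h\in\mathcal H$, let $g_j=\mathcal K^j(h-h(0))$ for $j\ge0$, and $g_j=0$ for $j<0$. Thus $g_j(x)$ measures the effect of a value $x$ on the average of $h$, $j$ iterations later.

Let $(\eta_l,Y_l)$, $l\ge1$, be i.i.d.\ pairs with law given by $E[f(\eta_1,Y_1)]=E[\sum_iC_i^\alpha f(-\log C_i,R_{-i})]$, and put
$$S_j=\sum_{l\le j}\eta_l,\qquad \Sigma_j=\sum_{l\le j}e^{-S_{l-1}}Y_l,\qquad \lambda=E[\eta_1]=-\rho'_\alpha>0,\qquad\sigma^2=\var(\eta_1).$$
Then $E[e^{\theta\eta_1}]=\rho_{\alpha-\theta}$, and induction on $j$ gives
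\begin{equation}\label{eq:spine}
g_j(x)=E\Big[e^{\alpha S_j}\big(h(\Sigma_j+xe^{-S_j})-h(\Sigma_j)\big)\Big].
\end{equation}
In particular, each $g_j$ is bounded and continuous, and
\begin{equation}\label{eq:geom}
|g_j(x)|\le c\rho_s^jx^s,\qquad 0<s\le1.
\end{equation}
Let $\nn$ be the standard normal density. For $u>0$ and $j\in\mathbb Z$ set
$$\ell_u=\sigma\sqrt{u/\lambda^3},\qquad p_j(u)=\frac1{\lambda\ell_u}\,\nn\Big(\frac{j-u/\lambda}{\ell_u}\Big).$$

\begin{proposition}\label{P.response}
Let $\alpha<\beta$ and $h\in\mathcal H$. For all $x>0$,
\begin{equation}\label{eq:gbounds}
\sum_j|g_j(x)|\le cx^\alpha,\qquad \sup_j|g_j(x)|\le\frac{cx^\alpha}{\sqrt{\log(2+x)}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:glimit}
\lim_{x\to\infty}\sum_j\big|x^{-\alpha}g_j(x)-\kappa(h)\,p_j(\log x)\big|=0.
\end{equation}
\end{proposition}

\begin{proof}
Put $u=\log x$, $\chi(z,v)=e^{-\alpha v}(h(z+e^v)-h(z))$, and $w(v)=e^{-a|v|}$ with $a=\alpha\wedge(1-\alpha)$. By \eqref{eq:spine}, $x^{-\alpha}g_j(x)=E[\chi(\Sigma_j,u-S_j)]$. The bounds on $h,h',h''$ give
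$$|\chi(z,v)|\le cw(v),\qquad|\chi(z,v)-\chi(z',v)|\le c(|z-z'|\wedge1)\,w(v).$$
The number of visits of $S$ to a unit interval is stochastically bounded by its number of visits to $[-1,1]$, which has an exponential tail. Hence
\begin{equation}\label{eq:visits}
\sup_u\Big\|\sum_jw(u-S_j)\Big\|_2<\infty,
\end{equation}
and the first bound in \eqref{eq:gbounds} follows. For the second, take $u\ge1$ and a small $c_0>0$. If $j\le c_0u$, then $E[w(u-S_j)]\le e^{-au}\rho_{\alpha-a}^j\le e^{-au/2}$. If $j>c_0u$, use $\sup_vP(S_j\in[v,v+1])\le cj^{-1/2}$.

Decomposing at the root and using induction, we have for $t>0$
$$E[W_je^{-tR}]=E[e^{-t\Sigma_j}\varphi(te^{-S_j})].$$
Letting $j\to\infty$ shows that $\Sigma_\infty$ is finite and has law $E[W;R\in\cdot\,]$. Therefore $\kappa(h)=E[\int\chi(\Sigma_\infty,v)\,dv]$.

Fix $n$. The terms with $j<n$ in \eqref{eq:glimit} are negligible. In the others, and in $\kappa(h)$, replace $\Sigma_j$ and $\Sigma_\infty$ by $\Sigma_n$. By \eqref{eq:visits} this costs at most $c\|(\Sigma_\infty-\Sigma_n)\wedge1\|_2$, which tends to zero with $n$. Now condition on $(S_n,\Sigma_n)$. By bounded convergence, it remains to show that for each continuous $f$ with $|f|\le cw$,
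\begin{equation}\label{eq:llt}
\sum_{j\ge n}\Big|E[f(u-S_{j-n})]-p_j(u)\int f\Big|\to0.
\end{equation}
By (A2) and Stone's local limit theorem \cite{St}, the summands are $o(u^{-1/2})$ uniformly on each window $|j-u/\lambda|\le B\ell_u$. So the window contributes $o(1)$. Apply this to $f=w$ and compare with the key renewal theorem, $\sum_jE[w(u-S_j)]\to\lambda^{-1}\int w$. It follows that the terms outside the window contribute at most $c\int_{|v|>B}\nn(v)\,dv+o(1)$ to \eqref{eq:llt}. Let $B\to\infty$.
\end{proof}

\section{The algorithm and its linearization}\label{sec:alg}

Fix the pool size $m$. Up to a shift of the index by one, the algorithm of \cite{CO} is the following.
\begin{enumerate}
\item Start from a pool of zeros, $\hat\mu_0=\delta_0$.
\item For $k\ge1$, draw $m$ conditionally independent values from $\nu_k=T\hat\mu_{k-1}$. Each draw uses a new branching vector and $N$ uniform picks from the previous pool. Let $\hat\mu_k$ be the empirical measure of these values.
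\end{enumerate}
We denote by $\hat\varphi_k$ the Laplace transform of $\hat\mu_k$, and by $\mathcal F_k$ the $\sigma$-field generated by the pools up to level $k$. The total error and the sampling error at level $k$ are
$$\err_k(h)=\hat\mu_k(h)-\mu(h),\qquad \xi_k=\hat\mu_k-\nu_k.$$
We may generate each draw as the quantile of $\nu_k$ at an independent uniform variable. Since $T$ is monotone, every pool member is then an increasing function of the uniforms and of the initial pool. In particular, the pools increase stochastically with $k$.

In the rest of this section and in Section \ref{sec:fluct}, we assume that $\alpha<\beta$ and that $m$ is large. Attach branching vectors and picks to all levels $k\in\mathbb Z$, start from zero at level $-n$, and let $n\to\infty$. The values increase to a stationary sequence of pools. If $s\le1$ and $\rho_s<1$, subadditivity shows that a stationary member $\hat R$ has $E[\hat R^s]\le E[Q^s]/(1-\rho_s)$. It also shows that, at level $k$, the difference from the member started at level $0$ has $s$th moment at most $c\rho_s^k$. When $k/\log m\to\infty$, the two versions of $\err_k(h)$ therefore differ in $L^1$ by less than any power of $1/m$. \emph{The proofs in these two sections use the stationary pools.}

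Let $f_t(x)=1-e^{-tx}$ and $D_k(t)=\varphi(t)-\hat\varphi_k(t)=(\hat\mu_k-\mu)(f_t)$ for $t\in\mathbb C_+$. Note that $|f_t(x)|\le2|tx|^s$ for $0\le s\le1$.

\begin{proposition}\label{P.linear}
Let $1<p\le2$ and $\alpha<s\le1$ satisfy $q:=sp<\beta$. Then $E[\hat R^q]\le c$, and for all $t\in\mathbb C_+$ the stationary pools satisfy
\begin{equation}\label{eq:apriori}
\|D_k(t)\|_p\le cm^{1/p-1}|t|^s,
\end{equation}
\begin{equation}\label{eq:lint}
E\Big|D_k(t)-\sum_{j\ge0}\xi_{k-j}(\mathcal K^jf_t)\Big|\le cm^{1-p}|t|^q.
\end{equation}
Consequently, for $h\in\mathcal H$,
\begin{equation}\label{eq:linh}
E\Big|\err_k(h)-\sum_{j\ge0}\xi_{k-j}(g_j)\Big|\le cm^{1-p}.
\end{equation}
\end{proposition}

\begin{proof}
The moment bound has been shown for $q\le1$. Let $1<q\le2$, so that $\rho_1\vee\rho_q<1$. For independent nonnegative $y_i$,
$$E\Big(\sum_iy_i\Big)^q\le\sum_iE[y_i^q]+\Big(\sum_iE[y_i]\Big)^q.$$
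This follows from $(\sum_iy_i)^q\le\sum_iy_i^q+\sum_iy_i(\sum_{l\ne i}y_l)^{q-1}$ and Jensen's inequality. For the pools started from zero, put $a_k=E[\hat\mu_k(x^q)]$ and $b_k=\|\hat\mu_k(x)\|_q$. The last inequality and that of von Bahr and Esseen \cite{vBE} give
$$a_k\le\rho_qa_{k-1}+c(1+b_{k-1}^q),\qquad b_k\le E[Q]+\rho_1b_{k-1}+cm^{1/q-1}a_k^{1/q}.$$
The maxima $a,b$ over $k\le n$ are finite and satisfy $a\le c(1+b^q)$ and $b^q\le c+cm^{1-q}a$. Hence $a\le c$ for large $m$, uniformly in $n$. Monotone convergence gives $E[\hat R^q]\le c$.

For complex numbers of modulus at most one, telescoping gives
\begin{equation}\label{eq:prod1}
\Big|\prod_iz_i-\prod_iz_i'\Big|\le\sum_i|z_i-z_i'|,
\end{equation}
\begin{equation}\label{eq:prod2}
\Big|\prod_iz_i-\prod_iz_i'-\sum_i(z_i-z_i')\prod_{l\ne i}z_l\Big|\le\sum_{i<l}|z_i-z_i'|\,|z_l-z_l'|.
\end{equation}
We have $D_k(t)=T\varphi(t)-T\hat\varphi_{k-1}(t)+\xi_k(f_t)$. Put $d(t)=\|D_k(t)\|_p$ and $v(t)=\|f_t(\hat R)\|_p$. Both are at most $c|t|^s$. By \eqref{eq:prod1} and the Minkowski and von Bahr--Esseen inequalities,
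$$d(t)\le E\Big[\sum_id(tC_i)\Big]+cm^{1/p-1}v(t).$$
Since $\rho_s<1$, iteration gives
\begin{equation}\label{eq:green}
d(t)\le cm^{1/p-1}\sum_{j\ge0}E\Big[\sum_{{\bf i}\in A_j}v(t\Pi_{\bf i})\Big],
\end{equation}
which implies \eqref{eq:apriori}.

Next, $\mathcal Kf_t=E[\sum_ie^{-tQ}\prod_{l\ne i}\varphi(tC_l)\,f_{tC_i}]$, and the coefficients of the $f_{tC_i}$ have modulus at most one. By \eqref{eq:prod2},
\begin{equation}\label{eq:onestep}
(\hat\mu_k-\mu)(f_t)=\xi_k(f_t)+(\hat\mu_{k-1}-\mu)(\mathcal Kf_t)+\mathrm{rem}_k(t),
\end{equation}
where, using $|D_k|\le2$ and the Cauchy--Schwarz inequality,
$$E|\mathrm{rem}_k(t)|\le cE\Big[\Big(\sum_id(tC_i)^{p/2}\Big)^2\Big]\le cm^{1-p}|t|^qE\Big[\Big(\sum_iC_i^{q/2}\Big)^2\Big].$$
The last expectation is finite by (A1). Iterate \eqref{eq:onestep} $n$ times. In $L^1$, the remainders add up to at most $cm^{1-p}|t|^q\sum_j\rho_q^j$, and the term $(\hat\mu_{k-n}-\mu)(\mathcal K^nf_t)$ is at most $c\rho_s^n|t|^s$. This proves \eqref{eq:lint}. Integrating against $\omega$ gives \eqref{eq:linh}.
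\end{proof}

By \eqref{eq:apriori}, both $\hat\mu_k$ and $\nu_k=E[\hat\mu_k\mid\mathcal F_{k-1}]$ converge weakly to $\mu$, in probability, as $m\to\infty$. When $\beta\le2\alpha$ we also need sharp bounds on the large members of the pool. Let $\mathcal G$ be the class of functions $g$ that vanish at $0$, are smooth on $(0,\infty)$, and satisfy $|x^ig^{(i)}(x)|\le c_i(x^\alpha\wedge x^\beta)$ for every $i\ge0$.

\begin{proposition}\label{P.tail}
Let $\alpha<\beta\le2\alpha$. There are $p\in(1,2)$ and $q\in(\alpha,\beta)$ such that, uniformly in $1\le x\le m^{2/\beta}$ and $y>0$,
\begin{equation}\label{eq:tail}
P(\hat R>xy)\le cx^{-\beta}(y^{-\beta}+y^{-q}),
\end{equation}
and for each $g\in\mathcal G$,
\begin{equation}\label{eq:conc}
\big\|(\hat\mu_k-\mu)(g(\cdot/x))\big\|_p\le cm^{1/p-1}x^{-\beta/p}.
\end{equation}
The last bound also holds with $\nu_k$ in place of $\hat\mu_k$.
\end{proposition}

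\begin{proof}
Every $g\in\mathcal G$ can be written as
\begin{equation}\label{eq:rep}
g=\int f_t\,\omega(dt),\qquad\text{where }\int|t|^r|\omega|(dt)<\infty\text{ for all }r\in(\alpha,\beta),
\end{equation}
with $\omega$ on the imaginary axis. Indeed, a dyadic partition of unity gives $g(x)=\sum_{n\in\mathbb Z}u_n(2^{-n}x)$, where $u_n$ is supported in $[1/2,2]$ and has $C^4$ norm $O(2^{n\alpha}\wedge2^{n\beta})$. Apply Fourier inversion to $u_n(\cdot)-u_n(0)$. The $n$th piece contributes $O(2^{-nr}(2^{n\alpha}\wedge2^{n\beta}))$ to the integral in \eqref{eq:rep}, and this is summable.

Choose $p\in(1\vee\beta,\gamma)$, and then $q\in(\alpha p,\beta)$ with $2(\beta-q)\le\beta(p-1)$. Proposition \ref{P.linear} applies with $s=q/p$. The $\xi_k$ are centered, so \eqref{eq:lint} gives $|E[D_k(t)]|\le cm^{1-p}|t|^q$. Use \eqref{eq:rep} for a smooth $g$ with $1_{[1,\infty)}\le g\le1_{[1/2,\infty)}$, together with Proposition \ref{P.known}(b). We obtain
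$$P(\hat R>z)\le c(z^{-\beta}+m^{1-p}z^{-q})\qquad\text{for all }z>0.$$
Since $m^{1-p}x^{-q}\le x^{-\beta}$ for $x\le m^{2/\beta}$, this proves \eqref{eq:tail}.

As $p>\beta$, \eqref{eq:tail} implies $E|f_{t/x}(\hat R)|^p\le cx^{-\beta}(|t|^\beta+|t|^q)$. Both $\beta/p$ and $q/p$ lie in $(\alpha,\beta)$, so \eqref{eq:green} gives
$$\|D_k(t/x)\|_p\le cm^{1/p-1}x^{-\beta/p}\big(|t|^{\beta/p}+|t|^{q/p}\big).$$
Now \eqref{eq:rep} yields \eqref{eq:conc}. The statement for $\nu_k$ follows from the conditional Jensen inequality.
\end{proof}

\section{Gaussian and stable fluctuations}\label{sec:fluct}

The exponent $p$ in \eqref{eq:linh} can be taken equal to $2$ if $\gamma>2$, and arbitrarily close to $\gamma$ otherwise. Since $\gamma-1>1-1/\gamma$, in all cases
\begin{equation}\label{eq:reduction}
E\Big|\err_k(h)-\sum_j\xi_{k-j}(g_j)\Big|=o(\epsilon_m),
\end{equation}
with $\epsilon_m$ as in \eqref{eq:rates}. It therefore suffices to study this martingale. We start with the Gaussian regimes.

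\begin{theorem}\label{T.gauss}
Let $\beta\ge2\alpha$ and $h\in\mathcal H$, and let $m\to\infty$ with $k/\log m\to\infty$. Then $E|\err_k(h)|=O(\epsilon_m)$, and $\err_k(h)/\epsilon_m$ converges in distribution to a centered normal variable with variance
$$\sum_{j\ge0}\var(g_j(R))\quad\text{if }\beta>2\alpha,\qquad\qquad \kappa(h)^2\,\frac{H}{\sigma}\sqrt{\frac{\beta}{\pi\lambda}}\quad\text{if }\beta=2\alpha.$$
\end{theorem}

\begin{proof}
Let $\beta>2\alpha$, and choose $s\in(\alpha,1]$ with $2s<\beta$. The variables $\sqrt m\,\xi_{k-j}(g_j)$ are orthogonal, and their second moments are at most $c\rho_s^{2j}$ by \eqref{eq:geom} and Proposition \ref{P.linear}. This gives the $L^1$ bound and reduces the limit to finitely many $j$. Each $g_j$ is bounded and continuous, and $\nu_{k-j}\to\mu$ in probability. Hence the characteristic function of $\sqrt m\,\xi_{k-j}(g_j)$ given $\mathcal F_{k-j-1}$ converges in probability to that of $N(0,\var(g_j(R)))$. Successive conditioning completes this case.

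Let $\beta=2\alpha$. Define $b$ by $b^\beta=m(\log m)^{-1/4}$ and put $g_j^*=g_j1_{[0,b]}$. By \eqref{eq:gbounds} and \eqref{eq:tail},
$$E\Big|\sum_j\xi_{k-j}(g_j-g_j^*)\Big|\le cE[\hat R^\alpha;\hat R>b]\le cb^{-\beta/2}=o(\epsilon_m).$$
Reveal the pool members one at a time. Then $\epsilon_m^{-1}\sum_j\xi_{k-j}(g_j^*)$ is a martingale whose increments are at most $cb^\alpha/(m\epsilon_m)\to0$. The terms with $j>m$ are negligible by \eqref{eq:geom}. The predictable variance is
\begin{equation}\label{eq:bracket}
\frac1{\sqrt{\log m}}\sum_j\Big(\nu_{k-j}\big((g_j^*)^2\big)-\nu_{k-j}(g_j^*)^2\Big).
\end{equation}
By \eqref{eq:tail},
\begin{equation}\label{eq:shell}
E[\hat R^\beta;e^n<\hat R\le e^{n+1}]\le c\qquad\text{for }0\le n\le\log b+1.
\end{equation}
With \eqref{eq:gbounds}, this shows that \eqref{eq:bracket} has bounded mean, which proves the $L^1$ bound. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, it remains to find the limit of \eqref{eq:bracket} in probability. The subtracted terms can be dropped, since their sum is at most $(\sum_j\nu_{k-j}(|g_j|))^2=O_P(1)$.

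Take a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\zeta(\cdot-n)=1$, and put $\zeta_n(x)=x^\beta\zeta(\log x-n)$. Consider
$$\sum_j\Big|g_j^*(x)^2-\kappa(h)^2\sum_{1\le n\le\log b}p_j(n)^2\zeta_n(x)\Big|.$$
This function vanishes for $x>eb$. By Proposition \ref{P.response}, it is at most $cx^\beta/\sqrt{\log(2+x)}$, and it is $o(x^\beta/\sqrt{\log x})$ as $x\to\infty$ with $x\le b/e$. By \eqref{eq:shell}, its mean at $x=\hat R$ is $o(\sqrt{\log m})$. So \eqref{eq:bracket} equals
$$\frac{\kappa(h)^2}{\sqrt{\log m}}\sum_{1\le n\le\log b}\sum_jp_j(n)^2\,\nu_{k-j}(\zeta_n)+o_P(1).$$
By \eqref{eq:conc}, $\|\nu_{k-j}(\zeta_n)-\mu(\zeta_n)\|_p\le c(b^\beta/m)^{1-1/p}\to0$ uniformly in these $n$ and in $j$. As $n\to\infty$, we have $\mu(\zeta_n)\to\beta H$ and $\sum_jp_j(n)^2\sim(2\sigma\sqrt{\pi\lambda n})^{-1}$. Summing over $n\le\log b\sim\beta^{-1}\log m$ gives the stated variance.
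\end{proof}

For the rest of this section let $\alpha<\beta<2\alpha$, and put
$$\ell=\sigma\sqrt{\frac{\log m}{\beta\lambda^3}},\qquad b=(m\ell)^{1/\beta},\qquad K_0=\frac{\Gamma(2-\gamma)}{\gamma-1}\,\widetilde H,\qquad K=\beta\rho'_\beta HK_0.$$
Let $(Z(v))_{v\in\mathbb R}$ be the centered $\gamma$-stable L\'evy process without negative jumps for which
$$E[e^{-\theta(Z(1)-Z(0))}]=e^{K\theta^\gamma},\qquad\theta\ge0.$$

Only pool members of order $b$ will matter. To state this precisely, let $v_n$, $n\in\mathbb Z$, be functions depending on $m$ such that $\sum_n|v_n(x)|\le cx^\alpha$ for all $x$, and $\sup_n|v_n(x)|\le cx^\alpha/\ell$ for $\sqrt b\le x\le b$. Then for $0<\delta\le1$,
\begin{equation}\label{eq:local}
b^{\beta-\alpha}E\Big|\sum_n\xi_n(v_n)\Big|\le c\big(\delta^{\alpha-\beta/2}+\delta^{q-\alpha}\big)+c_\delta\sup_{\delta b\le x\le b/\delta}\sum_n\frac{|v_n(x)|}{x^\alpha}+o(1).
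\end{equation}
To see this, split each $v_n$ at $\delta b$ and $b/\delta$. By orthogonality and \eqref{eq:tail}, the lowest part of the sum has second moment at most
$$\frac cm\Big(b^{\alpha-\beta/2}+\ell^{-1}(\delta b)^{2\alpha-\beta}\Big)=cb^{2(\alpha-\beta)}\big(o(1)+\delta^{2\alpha-\beta}\big).$$
For the other two parts, use $E|\xi_n(v)|\le2E|v(\hat R)|$ and \eqref{eq:tail} with $x=b$.

The sampling errors at neighboring levels are strongly dependent, because a large member has large descendants. In the limit these descendants form the Poisson branching process of Proposition \ref{P.known}(c). The next proof accounts for the whole family at once, through an exponential martingale built from the Laplace exponent of $\widetilde W$.

\begin{proposition}\label{P.noise}
Jointly for finitely many nonnegative step functions $G$, each with bounded support and finitely many steps,
$$M(G):=mb^{-\alpha}\sum_nG(n/\ell)\,\xi_n(x^\alpha)\ \Rightarrow\ \int G\,dZ.$$
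\end{proposition}

\begin{proof}
Tightness follows from \eqref{eq:local} with $v_n(x)=\ell^{-1}G(n/\ell)x^\alpha$. We identify the limit in three steps.

\emph{Step 1: the martingale.} For $z\ge0$ let $F(z)=1-E[e^{-z\widetilde W}]$ and $\Psi=-\log(1-F)$. The exponential formula for Poisson processes gives $\Psi(z)=E[\sum_iF(zC_i^\alpha)]$. Put
$$\bar r(z)=z-F(z)=E[e^{-z\widetilde W}-1+z\widetilde W],\qquad r(z)=z-\Psi(z)=E\Big[\sum_i\bar r(zC_i^\alpha)\Big].$$
The tail of $\widetilde W$ implies $\bar r(z)\sim K_0z^\gamma$ as $z\to0$. Since $|(z\partial_z)^i(e^{-z}-1+z)|\le c_i(z\wedge z^2)$, it also implies $|(z\partial_z)^i\bar r(z)|\le c_i(z\wedge z^\gamma)$. The same bounds hold for $r$, because $\rho_\alpha=\rho_\beta=1$. Thus $\bar r(\theta x^\alpha)$ and $r(\theta x^\alpha)$ belong to $\mathcal G$ for every $\theta\ge0$.

Let $\theta_n=G(n/\ell)$. Below, $n$ runs over an interval of $O(\ell)$ integers containing the support of $(\theta_n)$. For $\Phi\in\{F,\Psi,\bar r,r\}$ write $\Phi_n(x)=\Phi(\theta_n(x/b)^\alpha)$. Define
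$$\Lambda_n=\frac{\exp(-m\hat\mu_n(\Psi_n))}{(1-\nu_n(F_n))^m},\qquad\Lambda=\prod_n\Lambda_n.$$
The members of a pool are conditionally i.i.d., so $E[\Lambda_n\mid\mathcal F_{n-1}]=1$ and $E[\Lambda]=1$.

\emph{Step 2: expansion.} We claim that
\begin{equation}\label{eq:expansion}
-\log\Lambda=M(G)+K\int G^\gamma+o_P(1).
\end{equation}
There is $g\in\mathcal G$ with $x^\alpha\le1+g(x)$. By \eqref{eq:conc} with $x=1$ and a union bound, the event $\Omega_m=\{\max_n\hat\mu_{n-1}(x^\alpha)\le c_1\}$ has probability tending to one, for a suitable constant $c_1$. On $\Omega_m$ we have $\nu_n(F_n)\le cb^{-\alpha}$, so $m\sum_n\nu_n(F_n)^2\le cb^{\beta-2\alpha}\to0$. With $X_i$ i.i.d.\ of law $\pi$, define
$$\Delta(\pi,g)=E\Big[g\Big(Q+\sum_iC_iX_i\Big)-\sum_ig(C_iX_i)\Big].$$
Then $\nu_n(\bar r_n)=\hat\mu_{n-1}(r_n)+\Delta(\hat\mu_{n-1},\bar r_n)$. Using $m=b^\beta/\ell$, we get
\begin{align}
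-\log\Lambda&=m\sum_n\big(\hat\mu_n(\Psi_n)-\nu_n(F_n)\big)+o_P(1)\notag\\
&=M(G)+m\sum_n(\hat\mu_{n-1}-\hat\mu_n)(r_n)+\frac1\ell\sum_n\Delta(\hat\mu_{n-1},b^\beta\bar r_n)+o_P(1).\label{eq:three}
\end{align}
The first sum in \eqref{eq:three} telescopes on each step of $G$. A bounded number of terms remain, and by \eqref{eq:conc} each has $L^p$ norm at most $c(mb^{-\beta})^{1/p}=c\ell^{-1/p}\to0$.

For the second sum, fix a value $\theta$ of $G$ and let $u_b(x)=b^\beta\bar r(\theta(x/b)^\alpha)$. Then $u_b(x)\to K_0\theta^\gamma x^\beta$ locally uniformly, $|u_b(x)|\le cx^\beta$, and $|u_b''(x)|\le cx^{\beta-2}$. Since $\beta<2$ and $v+w\ge\sqrt{vw}$,
$$|u_b(x+y)-u_b(x)-u_b(y)|\le c\int_0^x\!\!\int_0^y(v+w)^{\beta-2}\,dw\,dv\le c(xy)^{\beta/2}.$$
With $y_0=Q$ and $y_i=C_iX_i$, induction bounds the integrand of $\Delta(\pi,u_b)$ by
$$cQ^\beta+c\sum_{0\le i<l\le N}(y_iy_l)^{\beta/2}.$$
By (A1), the mean of this bound is a quadratic polynomial in $\pi(x^{\beta/2})$ with finite coefficients. Hence $\Delta(\pi,u_b)$ is bounded on $\{\pi:\pi(x^\alpha)\le c_1\}$. If $\pi_m\to\mu$ weakly within this set, then $\pi_m(x^{\beta/2})\to\mu(x^{\beta/2})$, because $\beta/2<\alpha$. Quantile coupling, generalized dominated convergence and Proposition \ref{P.known}(b) then give
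$$\Delta(\pi_m,u_b)\to K_0\theta^\gamma\Delta(\mu,x^\beta)=K\theta^\gamma.$$
The pools are stationary and converge to $\mu$ in probability. So, on $\Omega_m$, each term of the second sum differs from $K\theta_n^\gamma$ by $o(1)$ in $L^1$, uniformly in $n$. This proves \eqref{eq:expansion}.

\emph{Step 3: uniform integrability.} We have
$$E[\Lambda_n^2\mid\mathcal F_{n-1}]=\Big(1+\frac{\nu_n(F_n^2)-\nu_n(F_n)^2}{(1-\nu_n(F_n))^2}\Big)^m\le e^{a_n},\qquad a_n=\frac{m\,\nu_n(F_n^2)}{(1-\nu_n(F_n))^2}.$$
Let $a=\sum_na_n$. It is tight under $P$: on $\Omega_m$ it is at most $2m\sum_n\nu_n(F_n^2)$, whose mean is at most $cm\ell\,E[(\hat R/b)^{2\alpha}\wedge1]\le c$ by \eqref{eq:tail}.

Under $\widetilde P=\Lambda\cdot P$, the members of pool $n$ are conditionally i.i.d.\ with law proportional to $e^{-\Psi_n}\nu_n$. This law is stochastically smaller than $\nu_n$, because $\Psi_n$ is increasing. By the quantile construction, the pools under $\widetilde P$ can be coupled below those under $P$ at all levels simultaneously. As $a$ is an increasing function of the pools, it is also tight under $\widetilde P$. Moreover $\widetilde E[\Lambda e^{-a}]=E[\Lambda^2e^{-a}]\le1$. Therefore
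$$E[\Lambda;\Lambda>e^{2x}]=\widetilde P(\Lambda>e^{2x})\le\widetilde P(a>x)+e^{-x},$$
and $\Lambda$ is uniformly integrable as $m\to\infty$.

By \eqref{eq:expansion}, every subsequential limit $M$ of $M(G)$ satisfies $E[e^{-M}]=\exp(K\int G^\gamma)$. Apply this to all nonnegative linear combinations of $G_1,\dots,G_d$. A finite Laplace transform on an open set determines a law on $\mathbb R^d$, so the joint limit is $(\int G_i\,dZ)_{i\le d}$.
\end{proof}

We can now prove the main theorem. It describes the error jointly over test functions and over the number of iterations.

\begin{theorem}\label{T.stable}
Let $\alpha<\beta<2\alpha$, and let $m\to\infty$ with $k/\log m\to\infty$. Then $E|\err_k(h)|=O(\epsilon_m)$ for $h\in\mathcal H$, and
$$(m\ell)^{1-\alpha/\beta}\,\err_{k+\lfloor u\ell\rfloor}(h)\ \Rightarrow\ \frac{\kappa(h)}{\lambda}\int_{\mathbb R}\nn(u-v)\,dZ(v),$$
jointly for finitely many pairs $(u,h)\in\mathbb R\times\mathcal H$.
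\end{theorem}

\begin{proof}
The normalization equals $b^{\beta-\alpha}$. By stationarity we may replace $k$ by $j_m=\lfloor\lambda^{-1}\log b\rfloor$. By \eqref{eq:reduction}, we may then replace the error by $\sum_n\xi_n(g_{j_m+\lfloor u\ell\rfloor-n})$. The $L^1$ bound follows from \eqref{eq:gbounds} and \eqref{eq:local}.

For a step function $0\le G\le1$, apply \eqref{eq:local} to
$$v_n(x)=g_{j_m+\lfloor u\ell\rfloor-n}(x)-\frac{\kappa(h)}{\lambda\ell}\,G(n/\ell)\,x^\alpha.$$
For $\delta b\le x\le b/\delta$ we have $\ell_{\log x}\sim\ell$ and $\lambda^{-1}\log x=j_m+O(1)$. By \eqref{eq:glimit}, the supremum in \eqref{eq:local} therefore tends to $\lambda^{-1}|\kappa(h)|\int|\nn(u-v)-G(v)|\,dv$. Choose first $\delta$ small and then $G$ close to $\nn(u-\cdot)$ in $L^1$. The limiting $L^1$ distance between the normalized error and $\lambda^{-1}\kappa(h)M(G)$ is then as small as we wish. Such a $G$ is also close to $\nn(u-\cdot)$ in $L^\gamma$, so the stable integrals are close in probability. Proposition \ref{P.noise} completes the proof.
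\end{proof}

\section{The boundary case}\label{sec:bdry}

Let $\alpha=\beta$, and return to the pools started from zero. In this section $t>0$ is real and $x=-\log t$. The walk $S$ of Section \ref{sec:tree} is now centered, and its steps have exponential moments. Let $\tau_L=\inf\{j:S_j>L\}$. We use two classical facts about such walks. Overshoots over a level, in either direction, have exponential tails uniformly in the level. Also, for a fixed starting point $x$ and $L\ge1$,
\begin{equation}\label{eq:kozlov}
P_x(\tau_L>J)\le cL/\sqrt J;
\end{equation}
see \cite{Ko}.

For a measurable $\psi:(0,\infty)\to[0,1]$, define
$$P^\psi v(x)=E\Big[e^{-tQ}\sum_iC_i^\alpha\,v(x-\log C_i)\prod_{l\ne i}\psi(tC_l)\Big].$$
This is the transition kernel of $S$ with killing. Let $q_L^\psi(x)$ be the probability that the killed walk started at $x$ is alive at time $\tau_L$. For $\psi\ge\varphi$ put $d_\psi(x)=t^{-\alpha}(\psi(t)-\varphi(t))$. Telescoping the product in $T$ gives
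\begin{equation}\label{eq:sandwich}
P^\varphi d_\psi\le d_{T\psi}\le P^\psi d_\psi.
\end{equation}
We write $d_1$ and $P^1$ for the case $\psi\equiv1$. By Proposition \ref{P.known}(d),
\begin{equation}\label{eq:d1}
0\le d_\psi\le d_1\le c,\qquad\lim_{x\to\infty}d_1(x)=H_0:=\Gamma(1-\alpha)H.
\end{equation}

\begin{proposition}\label{P.survival}
For every $\psi$ the limit $u^\psi(x)=\lim_{L\to\infty}Lq_L^\psi(x)$ exists and is finite. If $\psi_n\downarrow\varphi$ pointwise, then $u^{\psi_n}\downarrow u^\varphi$. Moreover, $u^\varphi(x)=\alpha^{-1}E[W'e^{-tR}]$.
\end{proposition}

\begin{proof}
Since $Q>0$, there is $x_0\le0$ such that $P^\psi1\le1/2$ on $(-\infty,x_0]$ for every $\psi$. Let $\tau^-=\inf\{j\ge0:S_j\le x_0\}$ and $V(x)=x-E_x[S_{\tau^-}]$. Then $V$ is zero on $(-\infty,x_0]$, is harmonic for $S$ on $(x_0,\infty)$, and satisfies $x^+\le V(x)\le x^++c$. For a large constant $B$, the function $U=B+V$ therefore satisfies $P^\psi U\le U$ everywhere, for every $\psi$.

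By optional stopping, $u_L^\psi(x):=E_x^\psi[U(S_{\tau_L});\text{alive at }\tau_L]$ is nonincreasing in $L$. The overshoot bound gives
$$Lq_L^\psi\le u_L^\psi\le(L+\sqrt L+c)\,q_L^\psi+o(1).$$
Hence $Lq_L^\psi\to u^\psi=\inf_Lu_L^\psi$. For fixed $L$, dominated convergence gives $u_L^{\psi_n}\downarrow u_L^\varphi$. Exchanging the two infima proves the second claim.

Let $v(x)=\alpha^{-1}E[W'e^{-tR}]$. Since $W_n\to0$, we have $\alpha^{-1}W'=\lim_n\sum_{A_n}\Pi_{\bf i}^\alpha(x-\log\Pi_{\bf i})$. Fatou's lemma and decomposition at the root give
$$v(x)\le\liminf_nE\Big[e^{-tR}\sum_{{\bf i}\in A_n}\Pi_{\bf i}^\alpha\,U(x-\log\Pi_{\bf i})\Big]\le\liminf_n\,(P^\varphi)^nU(x)\le U(x).$$
On the other hand, as $x\to\infty$,
$$\alpha v(x)\ge E[W';W'\le t^{-\alpha}]-t^{-\alpha}(1-\varphi(t))\sim\alpha x.$$
Thus $v/U\to1$ at $+\infty$. The identity $W'=\sum_iC_i^\alpha W_i'$ shows that $P^\varphi v=v$. As $v$ is bounded on $(-\infty,L]$, optional stopping gives $v(x)=E_x^\varphi[v(S_{\tau_L});\text{alive at }\tau_L]$. Letting $L\to\infty$ gives $v=u^\varphi$.
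\end{proof}

\begin{theorem}\label{T.boundary}
Let $\alpha=\beta$ and $t>0$, and let $m\to\infty$ with $k\ge(\log m)^5$. Then
$$(\log m)\big(\hat\varphi_k(t)-\varphi(t)\big)\ \to\ \Theta(t):=\Gamma(1-\alpha)\,H\,t^\alpha E[W'e^{-tR}]\in(0,\infty)\qquad\text{in }L^1.$$
\end{theorem}

\begin{proof}
Put $J=\lfloor(\log m)^5\rfloor$ and fix $\delta\in(0,1)$. For $L$ of order $\log m$, \eqref{eq:kozlov} gives $P_x(\tau_L>J/2)=o(1/L)$.

\emph{Lower bound on the mean.} In the quantile construction, each $\hat\varphi_j(t)$ is a nonnegative decreasing function of independent uniforms. Harris's inequality gives $E[\hat\varphi_j]=E[T\hat\varphi_{j-1}]\ge T(E[\hat\varphi_{j-1}])$, so $E[\hat\varphi_j]\ge\varphi$ by induction. By \eqref{eq:d1}, a member $\hat R$ of any pool satisfies
\begin{equation}\label{eq:crittail}
E[f_t(\hat R)]\le ct^\alpha,\qquad P(\hat R>y)\le cy^{-\alpha}.
\end{equation}
Modify the algorithm by capping all values at $B=m^{(1+\delta)/\alpha}$ on the levels $k-J,\dots,k$. The modified pools lie below the original ones, and they differ with probability at most $cJm^{-\delta}$. Let $\bar\psi_j$ be the mean Laplace transform of the modified pool $j$. Capping is monotone, so the same argument gives $\bar\psi_j\ge T\bar\psi_{j-1}\ge\varphi$. On the capped levels, \eqref{eq:crittail} also gives $1-\bar\psi_j(t)\le ctB^{1-\alpha}$.

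Take $L=(1+2\delta)\alpha^{-1}\log m$. Uniformly over the capped levels and over $y>L$,
$$d_{\bar\psi_j}(y)\ge d_1(y)-c(Be^{-L})^{1-\alpha}=H_0-o(1).$$
Iterating the left inequality of \eqref{eq:sandwich} up to time $\tau_L\wedge J$ gives
$$d_{\bar\psi_k}(x)\ge(H_0-o(1))\big(q_L^\varphi(x)-P_x(\tau_L>J)\big).$$
Apply Proposition \ref{P.survival} and let $\delta\to0$ to obtain
\begin{equation}\label{eq:lower}
\liminf_m\ (\log m)\big(E[\hat\varphi_k(t)]-\varphi(t)\big)\ge\Theta(t).
\end{equation}

\emph{Upper bound.} Now take $L=(1-\delta)\alpha^{-1}\log m$. Let $T_L\psi$ equal $T\psi$ on $[e^{-L},\infty)$ and $1$ elsewhere, and put $\psi_{j,L}=T_L^j1$. These functions decrease in both $j$ and $L$. For fixed $j$ they tend to $T^j1$ as $L\to\infty$. Hence $\psi_n:=\psi_{n,n}\downarrow\varphi$.

For $t\ge e^{-L}$, \eqref{eq:crittail} gives $E|\xi_j(f_t)|\le(ct^\alpha/m)^{1/2}\le cm^{-\delta/2}t^\alpha$. We also have $(T\psi-T\psi')^+(t)\le E[\sum_i(\psi-\psi')^+(tC_i)]$ and $\rho_\alpha=1$. Induction on $j\le J$ therefore yields
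\begin{equation}\label{eq:track}
E\big(\hat\varphi_{k-J+j}(t)-\psi_{j,L}(t)\big)^+\le cjm^{-\delta/2}t^\alpha\qquad\text{for all }t>0,
\end{equation}
the case $t<e^{-L}$ being trivial. Fix $n$. When $j\ge n$ and $L\ge n$, we have $\psi_{j,L}\le\psi_n$. Iterating the right inequality of \eqref{eq:sandwich} up to time $\tau_L\wedge(J-n)$ gives
$$d_{\psi_{J,L}}(x)\le(H_0+o(1))\,q_L^{\psi_n}(x)+cP_x(\tau_L>J-n).$$
Combine this with \eqref{eq:track} and Proposition \ref{P.survival}. Letting $m\to\infty$, then $n\to\infty$ and $\delta\to0$, we obtain
$$E\big((\log m)(\hat\varphi_k(t)-\varphi(t))-\Theta(t)\big)^+\to0.$$
Together with \eqref{eq:lower}, this proves convergence in $L^1$.
\end{proof}

In the boundary case the functions $E[\exp(-tR-\theta t^\alpha W')]$, $\theta>0$, are the transforms of non-endogenous solutions, so the limit is again tangent to that family. We can now show that in all four regimes, tuning the number of iterations cannot improve the rate.

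\begin{corollary}\label{C.optimal}
Let $\alpha\le\beta$, and suppose that $R$ is not a.s.\ constant. For each $t>0$ there are $0<c<c'<\infty$ such that, for large $m$,
$$c\,\epsilon_m\le\inf_{k\ge0}E|\hat\varphi_k(t)-\varphi(t)|\le c'\epsilon_m.$$
\end{corollary}

\begin{proof}
The upper bound is contained in Theorems \ref{T.gauss}, \ref{T.stable} and \ref{T.boundary}. Since the pools increase stochastically, $E(\hat\varphi_k(t)-\varphi(t))^+$ is nonincreasing in $k$. Given any sequence $k_m$, apply the relevant theorem at level $k_m\vee m$. The limit is positive with positive probability, because $\var(e^{-tR})>0$, $\kappa(e^{-t\,\cdot})\ne0$ and $\Theta(t)>0$ in the respective cases. Fatou's lemma gives the lower bound.
\end{proof}

\section{A weighted algorithm}\label{sec:weighted}

The slow rates arise because a value $x$ enters the pool with weight $1/m$, however large $x$ is. The following version gives it a weight of order $x^{-s}/m$ instead. Fix $s\in(\alpha,\beta)\cap(0,1]$, or $s=\alpha$ if $\alpha=\beta$. The state is a probability measure $\pi_k$ with at most $m+1$ atoms.
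\begin{enumerate}
\item Start from $\pi_0=\delta_0$.
\item For $k\ge1$, let $a=\pi_{k-1}(x^s)$ and repeat the following $m$ times, independently.
\begin{enumerate}
\item[i)] Draw a branching vector and put $B=1+Q^s+a\sum_iC_i^s$. Choose $I=i$ with probability $aC_i^s/B$ for $1\le i\le N$, and $I=0$ otherwise.
\item[ii)] Independently draw $X_i$ from $\pi_{k-1}$ for $1\le i\le N$, $i\ne I$. If $I\ge1$, draw $X_I$ from $a^{-1}x^s\pi_{k-1}(dx)$.
\item[iii)] Record the value $X=Q+\sum_iC_iX_i$ with the weight $w=B/(1+Q^s+\sum_i(C_iX_i)^s)$.
\end{enumerate}
\item Let $\tilde\pi_k$ be the average of the $m$ measures $w\delta_X$, and $M_k$ its total mass. Output
$$\pi_k=\frac{\tilde\pi_k}{M_k\vee1}+(1-M_k)^+\delta_0.$$
\end{enumerate}
Only samples of the original branching vector are required. With alias tables for the two discrete laws, each iteration has expected cost $O(m)$.

\begin{theorem}\label{T.weighted}
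If $\alpha<\beta$ and $h\in\mathcal H$, then for large $m$ and all $k$,
$$E|\pi_k(h)-\mu(h)|\le c\big(m^{-1/2}+\rho_s^k\big).$$
If $\alpha=\beta$ and $h(x)=e^{-tx}$ with $t>0$, then the left side is at most $c(k^3m^{-1/2}+k^{-1/4})$ for $1\le k\le\sqrt m$. In particular it is $O(m^{-1/26})$ for $k=\lfloor m^{2/13}\rfloor$.
\end{theorem}

\begin{proof}
Condition on the past. Given the branching vector, $(X_1,\dots,X_N)$ has density $1/w$ with respect to $\pi_{k-1}^{\otimes N}$. So $\tilde\pi_k$ has conditional mean $T\pi_{k-1}$. Subadditivity gives $w(1+X^s)\le B$, and (A1) bounds the conditional second moment of $B$ by $c(1+a)^2$. Write $a_k=\pi_k(x^s)$. Then, whenever $|g(x)|\le1+x^s$,
\begin{equation}\label{eq:wvar}
E\big[\,|\tilde\pi_k(g)-T\pi_{k-1}(g)|^2\,\big|\,\pi_{k-1}\big]\le c(1+a_{k-1})^2/m.
\end{equation}
Since $a_k\le\tilde\pi_k(x^s)$ and $T\pi_{k-1}(x^s)\le E[Q^s]+\rho_sa_{k-1}$,
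$$\|a_k\|_2\le E[Q^s]+\rho_s\|a_{k-1}\|_2+cm^{-1/2}(1+\|a_{k-1}\|_2).$$
If $\rho_s<1$ and $m$ is large, this gives $\|a_k\|_2\le c$. If $\rho_s=1$ and $k\le\sqrt m$, it gives $\|a_k\|_2\le ck$.

Because $f_t(0)=0$,
$$|\pi_k(f_t)-T\pi_{k-1}(f_t)|\le|\tilde\pi_k(f_t)-T\pi_{k-1}(f_t)|+|M_k-1|\,|T\pi_{k-1}(f_t)|.$$
By \eqref{eq:wvar}, the mean of the right side is at most $cm^{-1/2}|t|^sE(1+a_{k-1})^2$. Let
$$e_k=\sup_{t\in\mathbb C_+\setminus\{0\}}|t|^{-s}\,E|\pi_k(f_t)-T^k\delta_0(f_t)|.$$
Then $e_0=0$, and \eqref{eq:prod1} gives $e_k\le\rho_se_{k-1}+cm^{-1/2}E(1+a_{k-1})^2$. Hence $e_k\le cm^{-1/2}$ in the first case and $e_k\le ck^3m^{-1/2}$ in the second.

It remains to compare $T^k\delta_0$ with $\mu$. If $\alpha<\beta$, \eqref{eq:prod1} gives $|T^k\delta_0(f_t)-\mu(f_t)|\le c\rho_s^k|t|^s$, and we integrate against $\omega$. If $\alpha=\beta$, take $x=-\log t$. By \eqref{eq:sandwich}, Proposition \ref{P.survival} and \eqref{eq:kozlov},
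$$d_{T^k1}(x)\le(P^1)^kd_1(x)\le c\big(q_L^1(x)+P_x(\tau_L>k)\big)\le c\big(L^{-1}+Lk^{-1/2}\big).$$
Choose $L=k^{1/4}$.
\end{proof}

We have not tried to optimize the exponent $1/26$.

\section{Examples}\label{sec:ex}

If all weights are at most one, as for PageRank, then $\beta=\infty$. Under (A1)--(A3) the unweighted algorithm then has the Monte Carlo rate. This covers the first numerical experiment in \cite{CO}.

The stable regime already occurs with bounded data. Take $Q=1$, $N\in\{1,2\}$ with $E[N]=1.2$, and $C_i$ i.i.d.\ uniform on $[0,1.65]$, independent of $N$. Then $\rho_s=1.2\,(1.65)^s/(1+s)$, so $\alpha\approx0.727$ and $\beta\approx1.294$. The hypotheses of \cite{CO} hold, and the exponent in their bound can be any number below $1-1/\beta\approx0.227$. By Theorem \ref{T.stable}, the exact exponent for test functions with $\kappa(h)\neq0$ is $1-\alpha/\beta\approx0.438$, and the limit law has infinite variance.

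Finally, every pair $\alpha\le\beta<\infty$ with $0<\alpha<1$ can occur. Take $Q=1$, $N=2$, and $\log C_i$ independent normal with variance $v=2\log2/(\alpha\beta)$ and mean $-v(\alpha+\beta)/2$. Then $\log\rho_s=v(s-\alpha)(s-\beta)/2$. For $\alpha=0.9$ and $\beta=1.1$, estimating $\varphi(t)$ to accuracy $\epsilon$ requires an unweighted pool of size $\epsilon^{-5.5+o(1)}$, by Corollary \ref{C.optimal}. A weighted pool of size $O(\epsilon^{-2})$ is enough.

\end{document}
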